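# A short convergence proof for the modified block iteration for complex symmetric indefinite linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao and Miao proved that their modified block (MNB) iteration for a complex symmetric system with matrix $W+\mathbf iT$ converges for every $\alpha>0$, provided that $W$ is symmetric indefinite and that $T$ and the preconditioning matrix $P$ are symmetric positive definite. We derive this theorem from one scalar identity, obtained by inserting one block row of the iteration into the other. The proof needs no formula for the iteration matrix, no eigenvalues and no auxiliary lemma. Under the same assumptions, the identity places the nonunit eigenvalues of the preconditioned matrix in a disk with center $1/2$ and radius less than $1/2$. An exact example shows that these eigenvalues need not be real.

**Keywords** Complex symmetric linear system, block preconditioner, unconditional convergence, energy identity.

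**MSC(2010)** 65F10, 65F08.

## 1. Introduction

Let $W\in\mathbb R^{n\times n}$ be symmetric and possibly indefinite, and let $T\in\mathbb R^{n\times n}$ be symmetric positive definite. The subject of this paper is the system

$$(W+\mathbf iT)(x-\mathbf iy)=g+\mathbf if,\qquad x,y,f,g\in\mathbb R^n. \tag{1.1}$$

Its imaginary and real parts form the block system

$$\mathcal Au=\begin{bmatrix}T&-W\\ W&T\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}=b. \tag{1.2}$$

Real formulations of this kind and their preconditioning are discussed in [4].

Several preconditioners for (1.2) descend from the Hermitian and skew-Hermitian splitting of Bai, Golub and Ng [1]. Among them are the VHSS preconditioner of Shen and Shi [11] and the NB preconditioner of Zhang and Dai [12],

$$\mathcal P_{NB}=\begin{bmatrix}\alpha I+T&-W\\ W(I+\frac1\alpha T)&T\end{bmatrix},\qquad \alpha>0.$$

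Bao and Miao [3] replaced the shift $\alpha I$ by $\alpha P$, with $P$ symmetric positive definite, and obtained

$$\mathcal P_{MNB}=\begin{bmatrix}\alpha P+T&-W\\ W(I+\frac1\alpha P^{-1}T)&T\end{bmatrix},\qquad
\mathcal Q_{MNB}=\mathcal P_{MNB}-\mathcal A=\begin{bmatrix}\alpha P&0\\ \frac1\alpha WP^{-1}T&0\end{bmatrix}. \tag{1.3}$$

Their main result [3, Theorem 2.1] is that the iteration induced by this splitting converges for all $\alpha>0$.

The only earlier proof of this result that we know is the one in [3]. It computes the iteration matrix by block inversion, scales the leading block using $P^{-1/2}$, and applies the Sherman–Morrison–Woodbury formula and a further similarity transformation. A technique of Chen [5] then expresses the result as the average of the identity and a product of two Cayley transforms, whose norms are bounded by a lemma from [2]. More recently, Makhdomi and Salkuyeh [10] analyzed a different splitting of (1.2) directly from its block rows. In their setting the eigenvalues are real Rayleigh quotients, and convergence is proved under a condition on $\alpha$.

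Our proof uses none of the steps of [3] listed above. The matrix $W$ occurs in both block rows of the MNB iteration, so a single inner product eliminates it. What remains is a telescoping bound on the errors. The use of such a bound is classical: it is the firm nonexpansiveness argument for the Douglas–Rachford method [6], developed by Lions and Mercier [9] and by Eckstein and Bertsekas [7]. Our contribution is to read the bound directly from (1.3), for both components of the error at once, without reducing the iteration to another method.

Section 2 contains the complete convergence proof. Sections 3 and 4 are supplementary: the first locates the eigenvalues of the preconditioned matrix, and the second gives an example with nonreal eigenvalues. Section 5 concludes.

## 2. The proposed new proof

The iteration under study is the following.

**Method 2.1** (The MNB iteration [3]). Choose $\alpha>0$ and $u^{(0)}\in\mathbb R^{2n}$. For $k=0,1,2,\dots$, determine $u^{(k+1)}$ from

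$$\mathcal P_{MNB}\,u^{(k+1)}=\mathcal Q_{MNB}\,u^{(k)}+b.$$

**Theorem 2.1.** *Let $W\in\mathbb R^{n\times n}$ be symmetric, let $T,P\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $\alpha>0$. Then $\mathcal A$ and $\mathcal P_{MNB}$ are nonsingular, and Method 2.1 converges to the solution of (1.2) for every $b$ and every $u^{(0)}$.*

**Proof.** Put $B=\alpha P$, and write $\langle p,q\rangle=p^\top B^{-1}q$ and $\|p\|^2=\langle p,p\rangle$. Consider any real vectors with

$$\mathcal P_{MNB}\begin{bmatrix}x_+\\ y_+\end{bmatrix}=\mathcal Q_{MNB}\begin{bmatrix}x\\ y\end{bmatrix}. \tag{2.1}$$

In terms of $z=(B+T)x$ and $z_+=(B+T)x_+$, the two rows of (2.1) read

$$Wy_+=z_+-Bx,\qquad Ty_+=WB^{-1}(Tx-z_+). \tag{2.2}$$

Multiply the second row by $y_+^\top$, use $W=W^\top$, and insert the first row:

$$y_+^\top Ty_+=\langle z_+-Bx,\;Tx-z_+\rangle=\langle z_+,z\rangle-\|z_+\|^2-x^\top Tx.$$

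Since $2\langle z_+,z\rangle\le\|z_+\|^2+\|z\|^2$, we obtain

$$x^\top Tx+y_+^\top Ty_+\;=\;\langle z_+,z\rangle-\|z_+\|^2\;\le\;\tfrac12\left(\|z\|^2-\|z_+\|^2\right). \tag{2.3}$$

For $x=y=0$, this forces $y_+=z_+=0$ and hence $x_+=0$, so $\mathcal P_{MNB}$ is nonsingular. The matrix $\mathcal A$ is nonsingular because its symmetric part $\operatorname{diag}(T,T)$ is positive definite.

Let $x_k,y_k$ be the two blocks of the error $u^{(k)}-\mathcal A^{-1}b$. Consecutive errors satisfy (2.1), so (2.3) telescopes to

$$\sum_{k=0}^{\infty}\left(x_k^\top Tx_k+y_{k+1}^\top Ty_{k+1}\right)\le\tfrac12\|(B+T)x_0\|^2.$$

As $T$ is positive definite, $x_k\to0$ and $y_k\to0$. $\square$

**Remark 2.1.** The link with the Douglas–Rachford method, which the proof does not need, is as follows. With $S=WT^{-1}W$ and $w=B^{-1}(z_+-Tx)$, eliminating $y_+$ from (2.2) gives

$$(B+S)w=(B-T)x,\qquad (B+T)x_+=Bw+Tx.$$

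This is a Douglas–Rachford step with shift $B$ for the equation $(S+T)x=0$. The consequence $\|z_+\|^2\le\langle z_+,z\rangle$ of (2.3) is the firm nonexpansiveness known from [7, 9].

## 3. Spectral analysis of the preconditioned matrix

The equality in (2.3) also gives quantitative information. Let $t_1,\dots,t_n>0$ be the eigenvalues of $P^{-1}T$, and set

$$\sigma=\max_{1\le j\le n}\frac{|\alpha-t_j|}{\alpha+t_j}<1.$$

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the following statements hold.*

*(i) The eigenvalue $1$ of $\mathcal P_{MNB}^{-1}\mathcal A$ has algebraic multiplicity exactly $n$.*

*(ii) Every other eigenvalue $\zeta$ satisfies $|\zeta-\frac12|\le\frac\sigma2$.*

*(iii) The spectral radius of $\mathcal P_{MNB}^{-1}\mathcal Q_{MNB}$ is at most $\frac{1+\sigma}2$.*

**Proof.** The second block column of $\mathcal Q_{MNB}$ vanishes, so there are real $n\times n$ matrices $R$ and $X$ with

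$$\mathcal P_{MNB}^{-1}\mathcal Q_{MNB}=\begin{bmatrix}R&0\\ X&0\end{bmatrix},\qquad
\mathcal P_{MNB}^{-1}\mathcal A=\begin{bmatrix}I-R&0\\ -X&I\end{bmatrix}. \tag{3.1}$$

Since $\sigma<1$, all three statements follow once we show that $|\lambda-\frac12|\le\frac\sigma2$ for every eigenvalue $\lambda$ of $R$.

Let $Rx=\lambda x$ with $0\ne x\in\mathbb C^n$. Then (2.1) holds with $y=0$, $x_+=\lambda x$ and $y_+=Xx$. Moreover, $z=(B+T)x\ne0$ and $z_+=\lambda z$. Apply the equality in (2.3) to the real parts and to the imaginary parts of these vectors, and add the results:

$$(\operatorname{Re}\lambda-|\lambda|^2)\,z^*B^{-1}z=x^*Tx+y_+^*Ty_+\ge x^*Tx. \tag{3.2}$$

Choose a real basis with $Tv_j=t_jPv_j$ and $v_i^\top Pv_j=\delta_{ij}$, and write $x=\sum_jc_jv_j$. The definition of $\sigma$ gives $4\alpha t_j\ge(1-\sigma^2)(\alpha+t_j)^2$. Hence

$$x^*Tx=\sum_jt_j|c_j|^2\ge\frac{1-\sigma^2}{4}\sum_j\frac{(\alpha+t_j)^2}{\alpha}|c_j|^2=\frac{1-\sigma^2}{4}\,z^*B^{-1}z.$$

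Together with (3.2), this yields

$$\left|\lambda-\tfrac12\right|^2=\tfrac14-(\operatorname{Re}\lambda-|\lambda|^2)\le\tfrac14\sigma^2.\qquad\square$$

We claim no novelty for this bound. It can also be extracted from the Cayley transform representation in [3], with an additional factor at most $1$ that depends on $W$. Rates of the form $(1+\sigma)/2$ are known for the Douglas–Rachford method [8].

## 4. A numerical example

In [3, Theorem 3.1(ii)], the nonunit eigenvalues of $\mathcal P_{MNB}^{-1}\mathcal A$ are said to lie in $(0,1)$, with a reference to [12]. Theorem 3.1 above confirms this for those that are real. The following exact computation shows that nonreal eigenvalues can occur.

**Example 4.1.** Take $n=2$, $\alpha=2$, $P=I$ and

$$T=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad W=\sqrt2\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$

The matrix $W$ has eigenvalues $\pm2$, so it is indefinite. The blocks in (3.1) are

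$$R=\begin{bmatrix}\frac12&\frac19\\[2pt]-\frac1{36}&\frac12\end{bmatrix},\qquad X=\frac{\sqrt2}{12}\begin{bmatrix}-2&4\\-1&-2\end{bmatrix},$$

as one checks by substitution into their defining equations

$$(2I+T)R-WX=2I,\qquad W\left(I+\tfrac12T\right)R+TX=\tfrac12WT.$$

Thus $\mathcal P_{MNB}^{-1}\mathcal A$ has the eigenvalues

$$1,\qquad 1,\qquad \frac12+\frac{\mathbf i}{18},\qquad \frac12-\frac{\mathbf i}{18}.$$

Here $\sigma=\frac13$, and the last two eigenvalues lie in the disk of Theorem 3.1, but not in the interval $(0,1)$. Since $P=I$, the example applies to the NB preconditioner as well. The convergence theorem of [3] does not depend on the interval statement and is unaffected.

## 5. Concluding remarks

For symmetric $W$, symmetric positive definite $T$ and $P$, and every $\alpha>0$, the single relation (2.3) shows that the MNB iteration is well defined and that its errors are square summable. This proves the convergence theorem of Bao and Miao in full. The same relation confines the nonunit eigenvalues of the preconditioned matrix to a disk, and Example 4.1 shows that inclusion in a real interval requires further assumptions.
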